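\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\newcommand{\Sph}{\mathbb{S}^2}
\newcommand{\SO}{\mathrm{SO}(3)}
\newcommand{\M}{\mathcal{M}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Shr}{\operatorname{Shr}}
\newcommand{\dist}{\operatorname{dist}}

\title{The Price of Rotation Equivariance:\\ Optimal Compression on the Sphere and SO(3)}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to logarithmic factors, how well a stable rotation equivariant network can compress signals on $\Sph$ and $\SO$. The encoder and decoder are arbitrary Lipschitz maps, and the latent space is any orthogonal representation of $\SO$. For the unit ball of $\mathbb W_p^s(\Sph)$, with $1\le p\le2$ and $\delta=1/p-1/2$, the best $L_2$ error with $n$ latent dimensions is $n^{-\min\{s/2-\delta/4,\,s-2\delta\}}$. For every $p<2$ this is polynomially worse than the rate $n^{-s/2}$ available without symmetry, and polynomially better than low-pass spectral pooling. Allowing an equivariance error as large as the reconstruction error does not help. On $\SO$ the exponent is $\min\{s/3,\,s-3\delta\}$, so equivariance is essentially free once the signals are smooth enough. Behind these rates is an equivariant compressed sensing theorem: $r$-sparse spherical signals of bandwidth $K$ need latent dimension $K\min\{K,r^{2/3}\}$, and a random selection of whole harmonic degrees attains this bound. Needlet shrinkage followed by this random pooling gives the optimal rates.
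\end{abstract}

\section{Introduction}

Sky maps, panoramic images and molecular potentials are functions on the sphere, and their fine detail is often confined to a small part of it. Needlets \cite{NPW} describe such functions with few large coefficients, which shrinkage \cite{Donoho} picks out. A network that processes these signals should exploit this sparsity to keep its hidden layers small.

The network should also respect rotations. In spherical CNNs \cite{CGKW,Esteves}, rotating the input acts on each hidden layer by Wigner matrices. The usual way to make such a layer smaller is spectral pooling, which deletes all high degrees. It is exactly equivariant, but takes no advantage of sparsity. Yi et al.\ \cite{Yi} combine pooling with shrinkage of high-pass needlet coefficients. They accept approximate equivariance and bound the defect by the size of the high-pass part of a Sobolev signal. Their design raises a question about all architectures: \emph{can an equivariant layer compress as well as wavelets do, and if not, how well can it compress?}

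This paper answers the question on both domains used in \cite{Yi}. On the sphere, equivariance has a polynomial price, and we find its exponent. The obstruction is a family of wave packets concentrated along great circles. Each packet is almost fixed by a particular set of rotations. A stable encoder has to reproduce these approximate symmetries, and we show that this forces a nearly prescribed degree to occur in its latent space. In the other direction, we prove that about $r^{2/3}$ randomly chosen degrees preserve the norms of all $r$-sparse spherical signals at once. The two bounds match.

Our model of compression is the equivariant version of the stable manifold widths of Cohen, DeVore, Petrova and Wojtaszczyk \cite{CDPW}, which refine the widths of \cite{DHM}. Without symmetry, \cite{CDPW} shows that these widths behave like entropy numbers in Hilbert space. The proof uses the Johnson--Lindenstrauss lemma and Lipschitz extension. We borrow the extension step, while the comparison with entropy fails in our setting.

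On the circle, an equivariant linear encoder selects Fourier coefficients. This leads to trigonometric widths \cite{Ismagilov} and to the restricted isometry property of random Fourier samples \cite{CT,RV,HR}, where sparsity $r$ costs $r$ dimensions up to logarithms. On the sphere a whole degree has to be kept or dropped. Block sampling can require as many blocks as the sparsity \cite{BBW}, and our exponent $2/3$ comes from Sogge's eigenfunction estimate \cite{Sogge}. Earlier work on sparse recovery on the sphere uses point samples \cite{RW,BDWZ}, which are not equivariant, or all low degrees \cite{BDF}. Measurements along orbits of finite groups are analysed in \cite{KMR,FG}, and one step of our construction on $\SO$ follows their method.

\section{Equivariant Compression Framework}

\subsection{Characterization of Multi-scale Signals}

Let $\M$ be $\Sph$ or $\SO$, of dimension $d=2$ or $d=3$, with its invariant probability measure. Signals are real valued, and rotations act by $L_Rf(x)=f(R^{-1}x)$. Let $Q_\ell$ be the orthogonal projection onto the spherical harmonics, or the Wigner functions, of degree $\ell$. Let $\Pi_K$ be the space of signals of degree at most $K$.

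Fix a smooth real function $\beta$ supported in $[1/2,2]$ with $\sum_{j\ge1}\beta(t/2^{j-1})^2=1$ for $t\ge1$. The undecimated needlet coefficients of $f$ are the functions
\[
\Delta_0f=Q_0f,\qquad \Delta_jf=\sum_\ell\beta(\ell/2^{j-1})Q_\ell f\quad(j\ge1).
\]
They satisfy $\sum_j\|\Delta_jf\|_2^2=\|f\|_2^2$.

We study two classes of signals. The first is the unit ball $\mathbb B_p^s$ of the Sobolev norm $\|f\|_{\mathbb W_p^s}=\|\sum_\ell(1+\ell(\ell+1))^{s/2}Q_\ell f\|_p$. We always assume
\[
1\le p\le2,\qquad \delta=\frac1p-\frac12,\qquad s>d\delta .
\]
The last condition says that $\mathbb B_p^s$ is relatively compact in $L_2$. The second is the class of \emph{$r$-sparse signals of bandwidth $K$},
\[
\Sigma_{K,r}=\{f\in\Pi_K:\ \|f\|_2\le1,\ \|f\|_1\le\sqrt v\},\qquad v=r/K^d,
\]
where $K\ge2$ is an integer and $1\le r\le K^d$. A needlet of bandwidth comparable to $K$ has $L_1$ norm $O(K^{-d/2})$. So $\Sigma_{K,r}$ contains, up to a fixed factor, every combination of $r$ such needlets in $\Pi_K$ with a unit coefficient vector.

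The letters $c,C$ denote positive constants that may change from line to line. They are absolute, except that they may depend on $s$ and $p$ when Sobolev norms are involved.

\subsection{Stable Codes}

\begin{definition}
A \emph{latent space} is a finite-dimensional Euclidean space $W$ with a continuous orthogonal representation $R\mapsto T_R$ of $\SO$. For $\gamma\ge1$, a \emph{$\gamma$-stable code} consists of a latent space and $\gamma$-Lipschitz maps $\Phi:L_2(\M)\to W$ and $\Psi:W\to L_2(\M)$. On a rotation invariant class $\mathcal K$, its \emph{reconstruction error} and \emph{equivariance error} are
\[
\mathcal R=\sup_{f\in\mathcal K}\|f-\Psi(\Phi(f))\|_2,\qquad
\mathcal E=\sup_{f\in\mathcal K,\,R\in\SO}|\Phi(L_Rf)-T_R\Phi(f)|.
\]
The code is \emph{exactly equivariant} if $\Phi L_R=T_R\Phi$ and $\Psi T_R=L_R\Psi$ for all $R$. We write $e_{n,\gamma}(\mathcal K)$ for the infimum of $\mathcal R+\mathcal E$ over all $\gamma$-stable codes with $\dim W\le n$.
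\end{definition}

Thus $W$ may contain any degrees with any multiplicities. One may think of it as a hidden layer, with $\Phi$ the part of the network before it and $\Psi$ the part after it. There is no restriction on depth, on activations, or on the widths of the other layers.

\subsection{Compression and Rotation Equivariance Error}

\begin{theorem}\label{thm:sobolev}
Let
\[
\alpha=\min\Big\{\frac s2-\frac\delta4,\ s-2\delta\Big\}\ \text{ on }\Sph,\qquad
\alpha=\min\Big\{\frac s3,\ s-3\delta\Big\}\ \text{ on }\SO .
\]
For all $n\ge2$ and $\gamma\ge2$,
\[
c\,\gamma^{-1-10\alpha}\,n^{-\alpha}\ \le\ e_{n,\gamma}(\mathbb B_p^s)\ \le\ C\,n^{-\alpha}(\log n)^{5\alpha+1/2}.
\]
The upper bound is attained by an exactly equivariant $2$-stable code.
\end{theorem}

Theorem~\ref{thm:sobolev} is deduced in Appendix~\ref{app:sobolev} from the following statement about a single scale. Put
\[
\rho=r^{2/(d+1)},\qquad N(K,r)=r+K\min\{K,\rho\}.
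\]
Up to a factor of two, $N(K,r)$ equals $K\min\{K,r^{2/3}\}$ on $\Sph$ and $r+K\sqrt r$ on $\SO$.

\begin{theorem}\label{thm:sparse}
Let $K\ge2$ and $1\le r\le K^d$.
\begin{enumerate}
\item[(a)] Every $\gamma$-stable code with $\mathcal R+\mathcal E\le c/\gamma$ on $\Sigma_{K,r}$ has
\[
\dim W\ge c\,\gamma^{-10}N(K,r).
\]
\item[(b)] For $0<\eta\le1$ there are a latent space with $\dim W\le C\eta^{-2}N(K,r)\log^4K$ and an equivariant linear map $A:\Pi_K\to W$ such that
\begin{equation}\label{eq:rip}
\big|\,|Af|^2-\|f\|_2^2\,\big|\le\eta\max\{\|f\|_2^2,\ v^{-1}\|f\|_1^2\}\qquad(f\in\Pi_K).
\end{equation}
The same latent space carries an exactly equivariant $2$-stable code with $\mathcal R\le6\sqrt\eta$ on $\Sigma_{K,r}$.
\end{enumerate}
\end{theorem}

So on sparse signals, a linear and exactly equivariant map is within logarithms of the best nonlinear and approximately equivariant one. Part (a) is proved in Appendix~\ref{app:lower}, and part (b) in Appendices~\ref{app:degrees}--\ref{app:extension}. We now describe the construction.

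\paragraph{Pooling Operator}
With a small constant $c$, let
\begin{equation}\label{eq:w}
w=\max\big\{1,\ \lfloor c\eta^2K/(\rho\log^4K)\rfloor\big\}\le K.
\end{equation}
Cut the list of even integers in $[0,K]$ into runs of length $w$, the last possibly shorter, and do the same with the odd integers. This gives blocks $I_1,\dots,I_B$ with $B\le4K/w$. Choose $\ell_b\in I_b$ uniformly and independently. On $\Sph$ the pooling operator keeps these degrees:
\begin{equation}\label{eq:poolS}
Af=\big(\sqrt{|I_b|}\,Q_{\ell_b}f\big)_{b\le B}.
\end{equation}
On $\SO$, let $\widehat f_\ell=\int f(x)D^\ell(x)\,dx$, where $D^\ell$ is the real orthogonal Wigner matrix. Draw independent uniform sign vectors $\sigma_{b,i}\in\{\pm1\}^{2\ell_b+1}$ and set
\begin{equation}\label{eq:poolG}
Af=\Big(\sqrt{|I_b|(2\ell_b+1)/\mu}\ \widehat f_{\ell_b}\sigma_{b,i}\Big)_{b\le B,\ i\le\mu},
\qquad \mu=\lceil C\eta^{-2}wKv\log^4K\rceil .
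\end{equation}
This is a bank of convolutions whose filters have rank one in each degree. It is equivariant because $\widehat{(L_Rf)}_\ell=D^\ell(R)\widehat f_\ell$. In both cases \eqref{eq:rip} holds with probability at least $1/2$.

\paragraph{Shrinkage Function}
The needlet coefficients of a Sobolev signal are bounded in $L_p$, whereas \eqref{eq:rip} asks for a small $L_1$ norm. Soft thresholding, $\Shr_\lambda(t)=\operatorname{sgn}(t)(|t|-\lambda)_+$, provides it at a small cost in $L_2$. We apply it to the function $\Delta_jf$ at every point of $\M$, so it commutes with rotations.

\paragraph{Network Architecture}
Coarse needlet scales are stored in full and very fine scales are dropped. Each scale in between is shrunk, low-pass filtered and randomly pooled. The resulting map is exactly equivariant. It preserves distances up to a constant factor and an additive error of the size given in Theorem~\ref{thm:sobolev}. A Lipschitz extension argument then corrects it, by a perturbation of the same size, to the encoder of a stable code.

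\section{Comparison of Rates}

Table~\ref{tab} places Theorem~\ref{thm:sobolev} between two known rates. The first row is the error of projection onto $\Pi_K$. The last row is the rate of $n$-term wavelet approximation. It is also the best rate for stable codes with no condition on $\mathcal E$, by \cite{CDPW} and the classical entropy estimates for Sobolev balls \cite{ET}.

\begin{table}[ht]
\centering
\caption{The exponent $a$ in the $L_2$ error $n^{-a}$ on $\mathbb B_p^s$, ignoring logarithms.}\label{tab}
\vspace{2mm}
\begin{tabular}{lccc}
\toprule
 & $\Sph$ & $\SO$ & $\Sph$, $p=1$, $s=3$\\
\midrule
Low-pass spectral pooling & $s/2-\delta$ & $s/3-\delta$ & $1$\\
Best stable equivariant code & $\min\{s/2-\delta/4,\,s-2\delta\}$ & $\min\{s/3,\,s-3\delta\}$ & $11/8$\\
Best stable code & $s/2$ & $s/3$ & $3/2$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{The Two Domains}
Suppose that $s>d/p$, which on the sphere is the assumption made in \cite{Yi}. Then $\alpha=s/2-\delta/4$ on $\Sph$ and $\alpha=s/3$ on $\SO$. Hence equivariance costs a power of $n$ on the sphere for every $p<2$, and at most logarithms on the rotation group. On both domains, low-pass pooling is polynomially suboptimal for $p<2$, even among exactly equivariant codes.

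\paragraph{Approximate Equivariance}
Let $p<2$, and consider codes on $\Sph$ with bounded $\gamma$ that reach the wavelet rate $\mathcal R=O(n^{-s/2})$. By Theorem~\ref{thm:sobolev}, their equivariance error is at least of order $n^{-\alpha}$. It therefore exceeds their reconstruction error by a factor of order at least $n^{\delta/4}$.

\paragraph{Dimension Reduction}
Take $\M=\Sph$ and $r=K^{3/2}$. The proof of the bound $\dim W\ge c\gamma^{-10}K^2$ uses only the orbits of at most $K$ signals. At any fixed accuracy their union has metric entropy $O(\log K)$, so it has a stable code of dimension $O(\log K)$ by \cite{CDPW}. An equivariant code needs a fixed fraction of the ambient dimension $(K+1)^2$. Thus the Johnson--Lindenstrauss lemma has no $\SO$-equivariant analogue, even for nonlinear maps.

\section{Conclusion}

We have found the optimal exponents for stable equivariant compression on $\Sph$ and $\SO$. They are attained by needlet shrinkage followed by random spectral pooling, and they do not improve under approximate equivariance. The logarithmic factors and the dependence on $\gamma$ have not been optimized. The decoder comes from an existence theorem, and we make no claim about its running time. The lower bound uses stability, and the rates for merely continuous equivariant codes are not determined here.

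\appendix

\section{Harmonic Analysis on $\Sph$ and $\SO$}\label{app:facts}

Let $R_t$ be the rotation by the angle $t$ about the third axis. In any representation, $X_1,X_2,X_3$ denote the generators of the rotations about the three axes. The irreducible representation of degree $\ell$ has dimension $2\ell+1$. On it $-\sum_iX_i^2=\ell(\ell+1)$, and $R_t$ has the eigenvalues $e^{\mathrm imt}$, $|m|\le\ell$. The range of $Q_\ell$ is a sum of copies of this representation.

Fix a smooth even function $\chi$ with values in $[0,1]$, supported in $(-1,1)$ and equal to $1$ on $[-1/2,1/2]$. The low-pass filter $S_K=\sum_\ell\chi(\ell/K)Q_\ell$ maps into $\Pi_K$, commutes with rotations and is a contraction on $L_2$. By Parseval's identity,
\begin{equation}\label{eq:jackson}
\|h-S_Kh\|_2^2\le4K^{-2}\sum_i\|X_ih\|_2^2 .
\end{equation}

Functions of degree $\ell$ on $\SO$ lift to spherical harmonics of degree $2\ell$ on $\mathbb S^3$, so results for spheres apply to both domains. We use the following standard consequences of the uniform $L_p$ boundedness of smooth spectral cutoffs, including the Bernstein and Nikolskii inequalities (see \cite{DX}):
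\begin{gather}
\|S_Kh\|_1\le C\|h\|_1,\qquad \|\Delta_jf\|_p\le C2^{-js}\|f\|_{\mathbb W_p^s},\label{eq:filters}\\
\|h\|_{\mathbb W_p^s}\le CK^s\|h\|_p,\qquad \|h\|_2\le CK^{d\delta}\|h\|_p\qquad(h\in\Pi_K).\label{eq:bernstein}
\end{gather}
Let $q=2(d+1)/(d-1)$. Sogge's theorem \cite{Sogge} states that
\begin{equation}\label{eq:sogge}
\|Q_\ell h\|_q\le C(1+\ell)^{1/q}\|Q_\ell h\|_2 .
\end{equation}
H\"older's inequality gives
\begin{equation}\label{eq:holder}
\|f\|_a\le v^{1/a-1/2}\qquad(f\in\Sigma_{K,r},\ 1\le a\le2).
\end{equation}
Note that $K^{2/q}v^{2/(d+1)}=\rho/K$, and that the conjugate exponent $q'$ satisfies $1/q'-1/2=1/(d+1)$. The dual form of \eqref{eq:sogge} therefore gives
\begin{equation}\label{eq:flat}
\|Q_\ell f\|_2^2\le CK^{2/q}\|f\|_{q'}^2\le C\rho/K\qquad(f\in\Sigma_{K,r},\ \ell\le K).
\end{equation}

Let $Z_\ell(x,y)$ be the kernel of $Q_\ell$. It is symmetric, and $C(1+\ell)^d$-Lipschitz in each variable.

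\begin{lemma}\label{lem:kernel}
Let $1\le w\le K$. If $\ell,\ell'\le K$ have the same parity and $|\ell-\ell'|\le2w$, then $\|Z_\ell-Z_{\ell'}\|_\infty\le C(Kw)^{(d-1)/2}$.
\end{lemma}

\begin{proof}
On $\SO$ we have $Z_j=(2j+1)\sum_{|m|\le j}e^{\mathrm im\theta}$, where $\theta$ is the rotation angle of $x^{-1}y$. Hence $|Z_{j+1}-Z_j|\le CK$ for $j<K$, and we sum at most $2w$ such differences.

On $\Sph$ we have $Z_j=(2j+1)P_j(\cos\theta)$, where $\theta$ is the distance from $x$ to $y$ and $P_j=P_j^{(0,0)}$ is the Legendre polynomial. By parity we may assume $0<\theta\le\pi/2$. By \cite[(4.5.4) and Theorem 7.32.2]{Szego},
\[
P_j(t)-P_{j+1}(t)=(1-t)P_j^{(1,0)}(t),\qquad
|P_j^{(a,0)}(\cos\theta)|\le C(1+j)^{-1/2}\theta^{-a-1/2}\quad(a=0,1).
\]
Thus $|Z_j|\le C\sqrt{K/\theta}$ and $|Z_{j+1}-Z_j|\le2+C\sqrt{K\theta}$ for $j\le K$. If $\theta\ge1/w$, use the first bound. If $\theta<1/w$, sum the second to get $Cw+C\sqrt{Kw}\le C\sqrt{Kw}$.
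\end{proof}

\section{Lower Bound on the Latent Dimension}\label{app:lower}

The test signals are versions of the classical Knapp example from Fourier restriction theory. What we need from them is the way they move under rotations.

\begin{lemma}\label{lem:packet}
There are absolute constants $C_0\ge1$ and $0<c_0\le1$ with the following property. Let $K\ge4C_0$ and $\rho_0=\min\{\rho,K/(2C_0)\}$. For each integer $k\in[K/(2C_0),K/C_0]$ there is $f\in\Sigma_{K,r}$ with
\begin{gather}
\|X_3f\|_2\le Ck,\qquad \|X_1f\|_2+\|X_2f\|_2\le Ck/\sqrt{\rho_0},\label{eq:packet1}\\
\|L_{R_{2\pi/k}}f-f\|_2\le C/\rho_0,\qquad \|L_{R_{\pi/k}}f-f\|_2\ge c_0/2.\label{eq:packet2}
\end{gather}
\end{lemma}

\begin{proof}
On $\Sph$ put $o(y)=(\sqrt{1-y^2},0,y)$. On $\SO$ put $o(y)=\exp(y_1X_1+y_2X_2)$, with the generators taken as $3\times3$ matrices. For a small absolute $y_0$, the map $(\varphi,y)\mapsto R_\varphi o(y)$ gives coordinates near the circle $y=0$, where $\varphi\in\mathbb R/2\pi\mathbb Z$, $y\in\mathbb R^{d-1}$ and $|y|\le y_0$. The invariant measure is comparable to $d\varphi\,dy$, and $R_t$ acts by translation in $\varphi$.

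At $y=0$ the vector fields $X_1,X_2$ have no $\partial_\varphi$ component. On $\Sph$ this holds because they are vertical along the equator. On $\SO$ it holds because conjugation by $R_\varphi$ preserves the span of $X_1,X_2$. By smoothness,
\begin{equation}\label{eq:fields}
|X_ih|\le C\big(|y|\,|\partial_\varphi h|+|\nabla_yh|\big)\qquad(i=1,2).
\end{equation}

We have $1\le\rho_0\le k$. For $\varphi\in(-\pi,\pi]$ define
\[
a(\varphi,y)=\chi\Big(\frac{k\varphi}{\rho_0}\Big)\chi\Big(\frac{k|y|}{y_0\sqrt{\rho_0}}\Big),\qquad h=a\cos(k\varphi),
\]
and extend by zero. Both $\|h\|_2^2$ and the measure of the support of $a$ are comparable to $\rho_0^{(d+1)/2}k^{-d}$. Pointwise, $|X_3h|\le Ck$, and \eqref{eq:fields} gives $|X_ih|\le C(\sqrt{\rho_0}+k/\sqrt{\rho_0})\le Ck/\sqrt{\rho_0}$ for $i=1,2$. The rotation $R_{2\pi/k}$ preserves $\cos(k\varphi)$, so
\[
\|L_{R_{2\pi/k}}h-h\|_2\le(2\pi/k)\|\partial_\varphi a\|_2\le C\|h\|_2/\rho_0 .
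\]
The rotation $R_{\pi/k}$ changes the sign of $\cos(k\varphi)$, and $a\ge0$. Hence $\|L_{R_{\pi/k}}h-h\|_2\ge\|h\|_2$. None of these constants depends on $C_0$.

By \eqref{eq:jackson} we can fix $C_0$ so large that $\|h-S_Kh\|_2\le\|h\|_2/4$. Put $f=c_0S_Kh/\|h\|_2$. The support of $h$ has measure at most $Cv$, so \eqref{eq:filters} and the Cauchy--Schwarz inequality give $f\in\Sigma_{K,r}$ for small $c_0$. The upper bounds pass from $h$ to $f$ because $S_K$ is an equivariant contraction. The lower bound becomes $c_0(1-2/4)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sparse}(a)]
Put $\epsilon=\mathcal R+\mathcal E$. If $K$ is bounded by an absolute constant, so is $N(K,r)$, and it suffices to show that $W\ne\{0\}$. This holds for small $c$, since $\Sigma_{K,r}$ contains the constants $\pm K^{-d/2}$. From now on $K$ is large.

\emph{Step 1: $\dim W\ge cr$.} We use the Borsuk--Ulam argument of \cite{DHM}. Choose $n_0$ smooth bumps supported in disjoint balls of radius $C'/K$, where $cr\le n_0\le r$. If the absolute constant $C'$ is large, \eqref{eq:jackson} gives $\|S_Kh\|_2\ge\|h\|_2/2$ on their span. Also $\|S_Kh\|_1\le C\sqrt v\|h\|_2$ there. Thus $\Sigma_{K,r}$ contains the centred sphere of some absolute radius $c'$ in a subspace of dimension $n_0$. If $\dim W<n_0$, then $\Phi(f)=\Phi(-f)$ at some point of this sphere. That would give $\mathcal R\ge c'$, which is excluded for small $c$.

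\emph{Step 2: the code of a packet has the same approximate symmetries.} Let $\zeta=c_1\gamma^{-2}$, where $c_1\le c_0/8$ is chosen below, and assume $\epsilon\le\gamma\zeta$. The constants $C$ in this step and the next do not depend on $c_1$. Take $k$ and $f$ from Lemma~\ref{lem:packet}, and let $u=\Phi(f)$. For every rotation $R$,
\begin{equation}\label{eq:transfer}
|T_Ru-u|\le\gamma\|L_Rf-f\|_2+\epsilon,\qquad
\|L_Rf-f\|_2\le\gamma|T_Ru-u|+2\gamma\epsilon .
\end{equation}
Decompose the complexification of $W$ into the joint eigenspaces on which $-\sum_iX_i^2=\ell(\ell+1)$ and $T_{R_t}=e^{\mathrm imt}$. Let $\nu(\ell,m)$ be the squared norm of the corresponding component of $u$, and regard $\nu$ as a measure. Then
\begin{equation}\label{eq:spectral}
|T_{R_t}u-u|^2=\sum_{\ell,m}2(1-\cos mt)\,\nu(\ell,m).
\end{equation}
We square the first inequality in \eqref{eq:transfer} and average it over four distributions of $R$.

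First take $R_t$ with $t$ uniform in $[0,2\pi]$. This gives
\begin{equation}\label{eq:nu0}
\nu\{m\ne0\}\le C\gamma^2 .
\end{equation}

Next take $t$ uniform in $[-2\zeta/k,2\zeta/k]$. By \eqref{eq:packet1}, $f$ moves by at most $C\zeta$. If $|m|>k/\zeta$, the mean of $\cos mt$ is at most $1/2$. Hence
\begin{equation}\label{eq:nu1}
\nu\{|m|>k/\zeta\}\le C\gamma^2\zeta^2 .
\end{equation}

Third, take $t=2\pi j/k$ with $j$ uniform in $\{0,\dots,J-1\}$, where $J=\lceil\zeta\rho_0\rceil$. By \eqref{eq:packet2}, $f$ moves by at most $Cj/\rho_0\le C\zeta$. Summing a geometric series, the mean of $\cos mt$ is at most $(2J\dist(m/k,\mathbb Z))^{-1}$. Hence
\begin{equation}\label{eq:nu2}
\nu\{\dist(m,k\mathbb Z)>k/(\zeta\rho_0)\}\le C\gamma^2\zeta^2 .
\end{equation}

Finally let $t=\zeta^2\rho_0/k^2$ and $H=-X_1^2-X_2^2$. Let $R$ be a product of $2j$ independent rotations, alternately about the first and second axes, whose angles are centred Gaussians of variance $2t/j$. In a finite-dimensional representation its mean is $(e^{tX_1^2/j}e^{tX_2^2/j})^j$, which tends to $e^{-tH}$ as $j\to\infty$. We apply this to both $W$ and $\Pi_K$, and use \eqref{eq:packet1}:
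\[
\langle u,(I-e^{-tH})u\rangle\le2\gamma^2\langle f,(I-e^{-tH})f\rangle+\epsilon^2
\le2\gamma^2t\langle f,Hf\rangle+\epsilon^2\le C\gamma^2\zeta^2 .
\]
Since $H=\ell(\ell+1)-m^2$ on the joint eigenspaces,
\begin{equation}\label{eq:nu3}
\nu\{\ell(\ell+1)-m^2>k^2/(\zeta^2\rho_0)\}\le C\gamma^2\zeta^2 .
\end{equation}

\emph{Step 3: each packet forces a degree.} The second inequality in \eqref{eq:transfer} and \eqref{eq:packet2} give $|T_{R_{\pi/k}}u-u|^2\ge c_0^2/(16\gamma^2)$. Consider the sum \eqref{eq:spectral} at $t=\pi/k$. The sets in \eqref{eq:nu1}--\eqref{eq:nu3} contribute at most $C\gamma^2\zeta^2=Cc_1^2/\gamma^2$ to it. So do the pairs with $|m|<\zeta k$, by \eqref{eq:nu0} and the inequality $2(1-\cos x)\le x^2$. Fix $c_1$ so small that these contributions total less than $c_0^2/(16\gamma^2)$. Then some pair with $\nu(\ell,m)>0$ satisfies
\[
\zeta k\le|m|\le\frac k\zeta,\qquad \dist(m,k\mathbb Z)\le\frac k{\zeta\rho_0},\qquad
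0\le\ell-|m|\le\frac{\ell^2-m^2}{|m|}\le\frac k{\zeta^3\rho_0}.
\]
Let $j$ be an integer nearest to $|m|/k$. We have shown that $W$ contains an irreducible representation of a degree $\ell$ with
\begin{equation}\label{eq:forced}
\ell\ge\zeta k,\qquad |\ell-jk|\le\frac{2k}{\zeta^3\rho_0},\qquad 0\le j\le\frac2\zeta .
\end{equation}

\emph{Step 4: counting degrees.} If $\rho_0\le2\zeta^{-4}$, one such degree already gives $\dim W\ge\zeta k\ge c\zeta^5K\rho_0$. Otherwise \eqref{eq:forced} implies $j\ge1$. For fixed $\ell$ and $j$, at most $5K/(\zeta^3\rho_0)$ integers $k\le K$ satisfy \eqref{eq:forced}. So one degree serves at most $10K/(\zeta^4\rho_0)$ values of $k$. There are at least $K/(4C_0)$ admissible values of $k$. Hence $W$ contains at least $c\zeta^4\rho_0$ distinct degrees, each at least $c\zeta K$, and again $\dim W\ge c\zeta^5K\rho_0$. Since $\rho_0\ge c\min\{K,\rho\}$, this and Step 1 complete the proof.
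\end{proof}

\section{Restricted Isometry of Random Spectral Pooling}\label{app:degrees}

Let the blocks $I_b$ and the random degrees $\ell_b$ be as defined after \eqref{eq:w}, and write $\Sigma=\Sigma_{K,r}$.

\begin{proposition}\label{prop:degrees}
If the constant in \eqref{eq:w} is small enough, then
\[
\Gamma=\sup_{f\in\Sigma}\Big|\sum_b|I_b|\,\|Q_{\ell_b}f\|_2^2-\|f\|_2^2\Big|
\]
satisfies $\E\Gamma\le\eta/8$.
\end{proposition}

If $w=1$, then $\Gamma=0$. So assume $w\ge2$, and put
\[
\tau=w\rho/K\le c\eta^2/\log^4K\le1 .
\]
As in \cite{RV,HR}, the proof combines Maurey's empirical method with chaining. Using that method to approximate the vectors $Q_\ell f$ would lead to about $r$ degrees. We approximate only differences of their squared norms, by a bilinear statistic in two independent samples. Sogge's theorem controls the linear part of its variance, and Lemma~\ref{lem:kernel} controls the quadratic part.

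Fix two choices $\ell_b,\ell_b'\in I_b$ in every block, and define
\[
x_b(f)=|I_b|\big(\|Q_{\ell_b}f\|_2^2-\|Q_{\ell_b'}f\|_2^2\big),\qquad
y_b(f)=|I_b|\big(\|Q_{\ell_b}f\|_2^2+\|Q_{\ell_b'}f\|_2^2\big).
\]
Let $U=\sup_{f\in\Sigma}\sum_by_b(f)$. For $f\in\Sigma$, \eqref{eq:flat} gives $|x_b|\le y_b\le C\tau$, and so
\begin{equation}\label{eq:radius}
|x(f)|\le C\sqrt{\tau U}.
\end{equation}

\begin{lemma}\label{lem:cover}
For each integer $1\le k\le2B$, the set $\{x(f):f\in\Sigma\}\subset\mathbb R^B$ can be covered by at most $\exp(Ck\log^2K)$ Euclidean balls of radius $C\sqrt{\tau U/k}$.
\end{lemma}

\begin{proof}
Fix $f\in\Sigma$ and define a random pair $(\xi,z)\in\{0,\pm\sqrt v\}\times\M$. With probability $\|f\|_1/\sqrt v$, draw $z$ with density $|f|/\|f\|_1$ and set $\xi=\sqrt v\operatorname{sgn}f(z)$. Otherwise let $\xi=0$ and let $z$ be a fixed point. For continuous $h$,
\begin{equation}\label{eq:maurey}
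\E\,\xi h(z)=\int fh,\qquad \E\,\xi^2h(z)=\sqrt v\int|f|h .
\end{equation}
Let $G_b=|I_b|(Z_{\ell_b}-Z_{\ell_b'})$, and use the same letter for the operator with this kernel. Take $2k$ independent copies $(\xi_i,z_i)$, $(\xi_j',z_j')$ of the pair, and put
\[
\widehat x_b=\frac1{k^2}\sum_{i,j=1}^k\xi_i\xi_j'\,G_b(z_i,z_j').
\]
Its mean is $\langle G_bf,f\rangle=x_b$. Two summands are independent if they differ in both indices. If they share exactly one index, their covariance is at most $\E\,\xi^2(G_bf)(z)^2$. Therefore
\[
\operatorname{Var}\widehat x_b\le\frac2k\sqrt v\int|f|\,(G_bf)^2+\frac{v^2\|G_b\|_\infty^2}{k^2}.
\]
The exponent conjugate to $q/2$ is $(d+1)/2\le2$. By H\"older's inequality, \eqref{eq:holder} and \eqref{eq:sogge},
\[
\sqrt v\int|f|\,(G_bf)^2\le\sqrt v\,\|f\|_{(d+1)/2}\|G_bf\|_q^2\le Cv^{2/(d+1)}K^{2/q}\,w\,y_b=C\tau y_b .
\]
By Lemma~\ref{lem:kernel},
\[
v\|G_b\|_\infty\le CrK^{-d}w(Kw)^{(d-1)/2}=C\tau^{(d+1)/2}\le C\tau .
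\]
Chebyshev's inequality now gives $|\widehat x_b-x_b|\le C(\sqrt{\tau y_b/k}+\tau/k)$ with probability at least $3/4$, for each $b$.

Repeat the experiment independently $t$ times, where $t$ is odd and $8\log B<t\le C\log K$. Let $\widetilde x_b$ be the median of the $t$ values. By Hoeffding's inequality, the median violates the same bound with probability at most $e^{-t/8}<1/B$. So there is an outcome for which the bound holds for all $b$.

In this outcome, move every sample point to a nearest point of a fixed $K^{-d-3}$-net of $\M$ with at most $CK^{18}$ elements. The kernel $G_b$ is $CwK^d$-Lipschitz and $v\le1$. So each statistic, and hence each median, changes by at most $CwK^{-3}\le C\tau/k$. We obtain a vector $\widetilde x$ with
\[
|\widetilde x_b-x_b|\le C_1\big(\sqrt{\tau y_b/k}+\tau/k\big)\qquad(b\le B).
\]
It is determined by $2kt$ net points and $2kt$ elements of $\{0,\pm\sqrt v\}$. As $f$ varies, it thus takes at most $\exp(Ck\log^2K)$ values.

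Now apply $\Shr_\lambda$ to each coordinate, with $\lambda=(2C_1+1)\tau/k$. If $y_b\le\tau/k$, then $|\widetilde x_b|\le\lambda$, the output is zero, and its error is $|x_b|\le y_b\le\sqrt{\tau y_b/k}$. If $y_b>\tau/k$, the error is at most $\lambda+2C_1\sqrt{\tau y_b/k}\le C\sqrt{\tau y_b/k}$. Summing squares gives $|\Shr_\lambda(\widetilde x)-x|^2\le C\tau U/k$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:degrees}]
Let $(\ell_b')$ be an independent copy of $(\ell_b)$, and let $\sigma\in\{\pm1\}^B$ be an independent uniform sign vector. The sum in the definition of $\Gamma$ has mean $\|f\|_2^2$. Exchanging $\ell_b$ and $\ell_b'$ changes the sign of $x_b$. By Jensen's inequality and symmetry,
\[
\E\Gamma\le\E\sup_{f\in\Sigma}|\langle\sigma,x(f)\rangle| .
\]
Condition on the degrees, and choose $J$ with $B\le2^J<2B$. For $0\le j\le J$ let $x^{(j)}(f)$ be the centre of a ball containing $x(f)$ in the cover of Lemma~\ref{lem:cover} with $k=2^j$. Put $x^{(-1)}=0$. By that lemma and \eqref{eq:radius}, the increment $x^{(j)}-x^{(j-1)}$ has norm at most $C\sqrt{\tau U/2^j}$ and takes at most $\exp(C2^j\log^2K)$ values. The subgaussian maximal inequality gives
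\[
\E_\sigma\sup_f|\langle\sigma,x^{(j)}-x^{(j-1)}\rangle|\le C\sqrt{\tau U}\log K .
\]
Also $|\langle\sigma,x-x^{(J)}\rangle|\le\sqrt B\,|x-x^{(J)}|\le C\sqrt{\tau U}$. We sum over $j$ and use $\E U\le2+2\E\Gamma$ to get
\[
\E\Gamma\le C\sqrt\tau\,\log^2K\,\sqrt{1+\E\Gamma}.
\]
Since $\sqrt\tau\log^2K\le\sqrt c\,\eta$, the claim follows for small $c$.
\end{proof}

By \eqref{eq:w},
\begin{equation}\label{eq:B}
B\le C\min\{K,\ \eta^{-2}\rho\log^4K\}.
\end{equation}
On $\Sph$ the operator \eqref{eq:poolS} takes values in a latent space of dimension at most $3KB$. With probability at least $3/4$ we have $\Gamma\le\eta/2$, and \eqref{eq:rip} then follows by homogeneity.

\section{Reduction of Channels on $\SO$}\label{app:channels}

Let $\M=\SO$, and fix degrees for which $\Gamma\le\eta/2$. We use two known results, in which $\sigma$ is a uniform sign vector and $\|\cdot\|$ is the operator norm.

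The first is \cite[Theorem 1.4 and (2.1)]{KMR}. Let $\mathcal V=-\mathcal V$ be a set of matrices with Frobenius norms at most $a$ and operator norms at most $\kappa$. Let $\mathcal N(u)$ be its covering number at radius $u$ in the operator norm. Then
\begin{equation}\label{eq:kmr}
\E\sup_{V\in\mathcal V}\big|\,|V\sigma|^2-\|V\|_F^2\big|\le C(aI+I^2),\qquad I=\int_0^\kappa\sqrt{\log\mathcal N(u)}\,du .
\end{equation}
The second is \cite[Theorem 4.1.1]{Tropp}, which gives $\E\|\sum_i\sigma_iY_i\|\le(2\log(2n)\sum_i\|Y_i\|^2)^{1/2}$ for $n\times n$ matrices $Y_i$.

Let $Y(z)$ be the block diagonal matrix containing $\mu$ copies of $\sqrt{|I_b|(2\ell_b+1)/\mu}\,D^{\ell_b}(z)$ for each $b$, and put $V_f=\int f(z)Y(z)\,dz$. The operator \eqref{eq:poolG} is $Af=V_f\sigma$. By the Peter--Weyl theorem, for $f\in\Sigma$,
\[
\|V_f\|_F^2=\sum_b|I_b|\,\|Q_{\ell_b}f\|_2^2\le2,\qquad \|V_f\|\le\kappa:=\sqrt{3wKv/\mu}.
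\]

To cover $\mathcal V=\{V_f:f\in\Sigma\}$, take $k$ independent copies of the pair in \eqref{eq:maurey}. Repeated blocks do not affect the operator norm, so the matrices may be treated as having size at most $(K+1)^2$. Symmetrization and the second result give
\[
\E\Big\|V_f-\frac1k\sum_{i=1}^k\xi_iY(z_i)\Big\|\le C\kappa\sqrt{\frac{\log K}k}.
\]
Moving the $z_i$ to a $(Kk)^{-1}$-net adds at most $C\kappa/k$, and leaves at most $\exp(Ck\log(Kk))$ possible averages. It follows that
\[
\log\mathcal N(u)\le C(\kappa/u)^2\log^2K\qquad(\kappa K^{-2}\le u\le\kappa).
\]
For smaller $u$ we use the volume bound $\log\mathcal N(u)\le CK^3\log(3\kappa/u)$, which holds since $\dim\Pi_K\le CK^3$. Integrating gives $I\le C\kappa\log^2K$.

With the choice of $\mu$ in \eqref{eq:poolG}, the right side of \eqref{eq:kmr} is at most $\eta/8$. Thus $\sup_\Sigma||Af|^2-\|f\|_2^2|\le\eta$ with conditional probability at least $3/4$, and \eqref{eq:rip} follows by homogeneity. Since $Bw\le4K$,
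\[
\dim W\le3KB\mu\le3KB+C\eta^{-2}r\log^4K .
\]
By \eqref{eq:B}, this is the bound in Theorem~\ref{thm:sparse}(b).

\section{Stable Encoding and Reconstruction}\label{app:extension}

Kirszbraun's theorem \cite[Chapter 1]{BL} says that a Lipschitz map from a subset of a Hilbert space into a Hilbert space extends to the whole space with the same constant.

\begin{lemma}\label{lem:extension}
Let $\epsilon>0$, let $\mathcal K\subset L_2(\M)$ be rotation invariant, and let $F:\mathcal K\to W$ be equivariant. Suppose that for all $f,g\in\mathcal K$,
\[
|F(f)-F(g)|^2\le4\|f-g\|_2^2+\epsilon^2,\qquad \|f-g\|_2^2\le4|F(f)-F(g)|^2+\epsilon^2 .
\]
Then there is an exactly equivariant $2$-stable code with latent space $W$ such that $|\Phi-F|\le\epsilon$ and $\mathcal R\le3\epsilon$ on $\mathcal K$.
\end{lemma}

\begin{proof}
Let $(e_f)$ be the standard basis of $\ell_2(\mathcal K)$. By hypothesis, the maps
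\[
(f,\tfrac\epsilon2e_f)\mapsto F(f),\qquad (F(f),\tfrac\epsilon2e_f)\mapsto f
\]
are $2$-Lipschitz on subsets of $L_2\oplus\ell_2(\mathcal K)$ and $W\oplus\ell_2(\mathcal K)$. Extend them, and restrict the extensions to the first summands. We obtain $2$-Lipschitz maps $\Phi_0,\Psi_0$ with $|\Phi_0(f)-F(f)|\le\epsilon$ and $\|\Psi_0(F(f))-f\|_2\le\epsilon$ for $f\in\mathcal K$. The averages
\[
\Phi(f)=\int_{\SO}T_R^{-1}\Phi_0(L_Rf)\,dR,\qquad \Psi(u)=\int_{\SO}L_R^{-1}\Psi_0(T_Ru)\,dR
\]
are equivariant and $2$-Lipschitz. They satisfy the same two estimates, because $\mathcal K$ is invariant and $F$ is equivariant. Hence $\|\Psi(\Phi(f))-f\|_2\le2\epsilon+\epsilon$.
\end{proof}

For $f,g\in\Sigma_{K,r}$, \eqref{eq:rip} gives $||A(f-g)|^2-\|f-g\|_2^2|\le4\eta$. Lemma~\ref{lem:extension} with $F=A$ and $\epsilon=2\sqrt\eta$ completes the proof of Theorem~\ref{thm:sparse}(b).

\section{Error Bounds for Sobolev Signals}\label{app:sobolev}

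\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:sobolev}]
By \eqref{eq:bernstein} and \eqref{eq:holder},
\[
a\,\Sigma_{K,r}\subset\mathbb B_p^s,\qquad a=cK^{-s+d\delta}r^{-\delta}.
\]
Given a $\gamma$-stable code on $\mathbb B_p^s$, the maps $a^{-1}\Phi(a\,\cdot)$ and $a^{-1}\Psi(a\,\cdot)$ form a $\gamma$-stable code whose errors on $\Sigma_{K,r}$ are at most $\mathcal R/a$ and $\mathcal E/a$. Let $M=C\gamma^{10}n$ with $C$ large. Theorem~\ref{thm:sparse}(a) shows that $e_{n,\gamma}(\mathbb B_p^s)\ge ca/\gamma$ whenever $N(K,r)\ge M$. Each of the following choices satisfies this condition:
\[
\begin{array}{llll}
\text{on both domains,} & K=\lceil M\rceil, & r=1, & a\ge cM^{-(s-d\delta)};\\[1mm]
\text{on }\Sph, & K=\lceil M^{1/2}\rceil, & r=K^{3/2}, & a\ge cM^{-(s/2-\delta/4)};\\[1mm]
\text{on }\SO, & K=\lceil M^{1/3}\rceil, & r=K^3, & a\ge cM^{-s/3}.
\end{array}
\]
On each domain, one of the two choices gives $e_{n,\gamma}(\mathbb B_p^s)\ge c\gamma^{-1}M^{-\alpha}$.
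\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:sobolev}]
For bounded $n$ the zero code suffices. So assume that $n$ is large, and put $M=cn/\log^5n$ and $K_j=2^{j+1}$. Note that $S_{K_j}\Delta_j=\Delta_j$. For each $j$ we define an equivariant map $h_j:\mathbb B_p^s\to\Pi_{K_j}$ and an equivariant linear map $A_j$ on $\Pi_{K_j}$.

If $K_j\le M^{1/d}$, let $h_j(f)=\Delta_jf$ and let $A_j$ be the identity.

If $K_j>M$, let $h_j=0$ and let $A_j$ map to the zero space. By \eqref{eq:filters} and \eqref{eq:bernstein},
\begin{equation}\label{eq:tail}
\sum_{K_j>M}\|\Delta_jf\|_2^2\le CM^{-2(s-d\delta)}\le CM^{-2\alpha}.
\end{equation}

If $M^{1/d}<K_j\le M$, put
\[
r_j=\min\{M,(M/K_j)^{(d+1)/2}\},\qquad v_j=r_j/K_j^d,\qquad
\lambda_j=K_j^{-s}v_j^{-1/p},\qquad \epsilon_j=K_j^{-s}v_j^{-\delta}.
\]
Then $1\le r_j\le K_j^d$ and $N(K_j,r_j)\le2M$. Let $A_j$ be given by Theorem~\ref{thm:sparse}(b) for $(K_j,r_j)$ and $\eta=1/2$, and let
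\[
h_j(f)=S_{K_j}\Shr_{\lambda_j}(\Delta_jf).
\]
For real $t$ we have $|\Shr_\lambda t|\le\lambda^{1-p}|t|^p$ and $|t-\Shr_\lambda t|^2\le\lambda^{2-p}|t|^p$. With \eqref{eq:filters}, these give
\begin{equation}\label{eq:shrink}
\|h_j(f)\|_1\le C\sqrt{v_j}\,\epsilon_j,\qquad \|h_j(f)-\Delta_jf\|_2\le C\epsilon_j .
\end{equation}
Moreover,
\[
\epsilon_j=\max\big\{K_j^{-s+d\delta}M^{-\delta},\ K_j^{-s+d\delta}(K_j/M)^{(d+1)\delta/2}\big\}.
\]
The first entry is at most $M^{-s/d}$. The second is monotone in $K_j$, so it is bounded by the larger of its values at $M$ and at $M^{1/d}$. At $M$ it equals $M^{-(s-d\delta)}$. At $M^{1/d}$ it equals $M^{-s/2+\delta/4}$ if $d=2$, and $M^{-s/3-\delta/3}$ if $d=3$. Thus $\epsilon_j\le M^{-\alpha}$.

Define $F(f)=(A_jh_j(f))_j$. This map is equivariant. There are at most $C\log M$ intermediate scales, so its latent space has dimension at most $CM+CM\log^5M\le n$ when $c$ is small.

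Put $\epsilon=M^{-\alpha}\sqrt{\log M}$. For $f,g\in\mathbb B_p^s$ let $D=(\sum_j\|h_j(f)-h_j(g)\|_2^2)^{1/2}$. The needlet transform is an isometry, so \eqref{eq:tail} and \eqref{eq:shrink} give
\[
\big|D-\|f-g\|_2\big|\le C\epsilon .
\]
At each intermediate scale apply \eqref{eq:rip} to $h_j(f)-h_j(g)$, and bound its $L_1$ norm by \eqref{eq:shrink}. Summing over $j$ gives
\[
\big|\,|F(f)-F(g)|^2-D^2\big|\le\tfrac12D^2+C\epsilon^2 .
\]
Consequently
\[
|F(f)-F(g)|^2\le3\|f-g\|_2^2+C\epsilon^2,\qquad \|f-g\|_2^2\le4|F(f)-F(g)|^2+C\epsilon^2 .
\]
Lemma~\ref{lem:extension} now yields an exactly equivariant $2$-stable code with
\[
\mathcal R\le C\epsilon\le Cn^{-\alpha}(\log n)^{5\alpha+1/2}.\qedhere
\]
\end{proof}

\end{document}
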